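\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\sO}{\tilde{\mathcal{O}}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Kr}{\mathcal{K}}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On Fraction Free Elimination in Deterministic Softly Linear Time\\[4pt]
\large Five or More Variables, Zero or Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strassen reduced matrix inversion to matrix multiplication in 1969. In 2019 Tonks analysed a fraction free form of this reduction for $n\times n$ matrices of multivariate polynomials of degree $d$. He showed that cancelling suitable factors brings its Schur complements down to degree $\bigO(nd)$, but found the factors themselves to be a bottleneck, since they are large determinants. We remove this bottleneck for $m\ge5$ variables over fields of characteristic zero or greater than $nd$. We give a deterministic algorithm that computes the determinant of any such matrix in a number of field operations softly linear in $\binom{nd+m}{m}$, the dense size of the result. Hence each cancelled intermediate matrix of the recursion can be computed in time softly linear in its own dense size. For fixed $m$, the best published bound we know for the determinant is larger by a factor $n^{\omega-1}$. With three or four variables our cost exceeds the dense size by a factor $n^{\omega-m/2}$.
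\end{abstract}

\section{Background}

We work with an $n\times n$ matrix $A$ over $K[x_1,\dots,x_m]$, where $K$ is a field and every entry has total degree at most $d\ge1$. A minor of order $r$ has at most
\[ N_r=\binom{rd+m}{m} \]
coefficients, and we call this number its \emph{dense size}. The dense size of a matrix of minors is the sum of the dense sizes of its entries. We put $\nu=nd$.

Costs count arithmetic operations and zero tests in $K$. The notation $\sO(f)$ means $f(\log f)^{\bigO(1)}$ with absolute constants, and a cost $\sO(f)$ is \emph{softly linear} in $f$. We fix $\omega$ with $2<\omega\le5/2$ such that $n\times n$ matrices can be multiplied in $\bigO(n^\omega)$ operations. Such exponents exist over every commutative ring \cite{CW90}, and over a field one may take $\omega<2.372$ \cite{ADV25}.

\subsection{Fraction Free Inversion and its Cancellations}

The inversion of Strassen \cite{Str69} and of Bunch and Hopcroft \cite{BH74} splits a matrix $C$ into quadrants, and recurses on $C_{1,1}$ and on a Schur complement. The fraction free form studied by Tonks \cite{Ton19} uses
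\[ \Delta(C)=\Det(C_{1,1})\,C_{2,2}-C_{2,1}\Adj(C_{1,1})\,C_{1,2} \]
in place of the latter. His main result \cite[Theorem 14]{Ton19} concerns any sequence of the operations $C\mapsto C_{1,1}$ and $C\mapsto\Delta(C)$. It says that the degrees stay $\bigO(nd)$ provided each matrix is divided by its \emph{systematic content}, the GCD of its entries when the entries of $A$ are independent symbols. The corresponding question for adjugates is left open there.

All these contents can be read off from Sylvester's identity, as in the work of Bareiss \cite{Bar68} and of Malaschonok \cite{Mal00,AM06}. We record the answer to fix notation, and claim no novelty for it. Let $p_r$ be the leading principal minor of $A$ of order $r$, with $p_0=1$. Let $S_{r,t}$ be the $t\times t$ matrix whose $(i,j)$ entry is the minor of $A$ on rows $1,\dots,r,r+i$ and columns $1,\dots,r,r+j$. Let $B_{r,t}$ be the trailing $t\times t$ block of the adjugate of the leading submatrix of order $r+t$. In particular $S_{0,n}=A$ and $B_{0,n}=\Adj(A)$.

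\begin{lem}\label{lem:sylvester}
Let $t\ge2$ be even and $r+t\le n$. The upper left quadrant of $S_{r,t}$ is $S_{r,t/2}$, and
\[ \Delta(S_{r,t})=p_r^{t/2}S_{r+t/2,\,t/2},\qquad \Adj(S_{r,t})=p_r^{t-2}B_{r,t},\qquad \Det(S_{r,t})=p_r^{t-1}p_{r+t}. \]
The matrices $S_{r,t}$ and $B_{r,t}$ have systematic content $1$.
\end{lem}

\begin{proof}
By Sylvester's identity, a minor of order $k\ge1$ of $S_{r,t}$ is $p_r^{k-1}$ times the corresponding minor of order $r+k$ of $A$. Take $k=t/2+1$, $k=t-1$ and $k=t$. Distinct minors of a symbolic matrix are irreducible and not associate, which gives the last claim.
\end{proof}

\begin{remark}
So the cancelled matrices of the recursion are the $S_{r,t}$ and $B_{r,t}$, and the factors to cancel are powers of the $p_r$. The index $r$ depends on the order of the operations, whereas the formula in \cite[Theorem 14]{Ton19} uses only the number of $\Delta$ steps. For $n=16$, the matrix $\Delta(\Delta(A_{1,1}))$ has degree $15d$ and content $p_4^2$, not $p_8^2$. The degree bound $\bigO(nd)$ is unaffected.
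\end{remark}

\subsection{From Small Degree to Small Cost}

A degree bound limits the size of an intermediate matrix, but says nothing of the work needed to reach it. Indeed \cite[Section 2.5]{Ton19} identifies the computation of the $p_r$ as the obstacle to using the cancellations. For fixed $m$, the best published bound we know for $p_n$ is $\sO(n^{\omega-1}N_n)$; see Section~\ref{sect:other}. Our main result bounds the work by the size.

\begin{thm}\label{thm:main}
Let $K$ have characteristic zero or greater than $nd$, and let $m\ge5$. A deterministic algorithm computes any minor of order $r$ of any $A$ in $\sO(N_r)$ operations. In particular, each $p_r$, each $S_{r,t}$ and each $B_{r,t}$ can be computed from $A$ in time softly linear in its dense size. No submatrix is required to be nonsingular, and the constants do not depend on $m$.

For $m=3$ and $m=4$, under the same assumption on $K$, a minor of order $r$ costs $\sO(r^{\omega-m/2}N_r)$ operations.
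\end{thm}

It suffices to treat $\Det(A)$. We follow Villard's recent determinant algorithm \cite{Vil26} in repeatedly shrinking the block size of a block Krylov sequence while doubling its length, the terms being polynomials in parameters. Villard makes fixed projections work by deforming the matrix, which introduces an extra variable. Here an extra variable would cost a factor $n$, so we must find projections that suit the given matrix.

We do not find perfect ones. We find projections of width $s$ that miss only $\bigO(\nu/\sqrt s)$ dimensions, and a count of multiplicities proves that they miss no more. Their sequences are then determined by $\bigO(\nu/\sqrt s)$ terms, at a cost of about $s^\omega(\nu/\sqrt s)^m$. This is at most $\nu^m$ when $m\ge2\omega$.

We use the following known deterministic algorithms.
\begin{enumerate}
\item[(F1)] Univariate multiplication, division, GCD, translation, evaluation and interpolation have softly linear cost. So do squarefree decomposition and the exponential of a series, if the characteristic is zero or exceeds the degree. Matrices of size $b$ and degree at most $D$ are multiplied, or inverted as series to order $D$, in $\sO(b^\omega D)$ operations \cite{GG13}.
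\item[(F2)] The determinant of a nonsingular univariate matrix of size $b$ and degree at most $D$ costs $\sO(b^\omega D)$ \cite[Theorem 1.1]{LNZ17}.
\item[(F3)] For $C\in K[\lambda]^{b\times2b}$, a column reduced basis of the module $\{v: Cv\equiv0\bmod\lambda^D\}$ of \emph{approximants} costs $\sO(b^\omega D)$ \cite{GJV03}.
\item[(F4)] The Smith form of a $b\times b$ matrix over $K[\lambda]/(F)$ costs $\sO(b^\omega\deg F)$ \cite[Chapter 7]{Sto00}.
\item[(F5)] The Frobenius form of a matrix in $K^{\nu\times\nu}$, with a transformation matrix, costs $\sO(\nu^3)$ \cite{Sto01}.
\end{enumerate}

\subsection{Sequences along Lines}\label{sect:lines}

Until Section~\ref{sect:many} we take $m\in\{3,4,5\}$, assume that the characteristic is zero or greater than $\nu$, and write
\[ \mathcal C=n^{\max(0,\,\omega-m/2)}\,\nu^m \]
for the target cost. We may suppose that $\nu\ge2048$, as the other inputs have bounded size. We use $2048\nu$ distinct elements of $K$. If $K$ has fewer, we find a nonsquare by exhaustive search and pass to the quadratic extension, which has enough.

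Until Section~\ref{sect:singular} we also assume that $A(0)=I$. With $y=(y_2,\dots,y_m)$, put
\[ M(z,y)=A(z,zy_2,\dots,zy_m),\qquad P(\lambda,y)=\lambda^dM(1/\lambda,y). \]
The coefficient of $z^l$ in $M$ has degree at most $l$ in $y$, and so the same holds for $\Det(M)$ and for $M^{-1}=\sum_l E_l(y)z^l$. The matrix $P$ is monic of degree $d$ in $\lambda$.

A point $\eta\in K^{m-1}$ specifies a line through the origin. To it we attach the module
\[ V_\eta=K[\lambda]^n/P(\lambda,\eta)K[\lambda]^n \]
of dimension $\nu$. Its elements are represented by vectors of degree less than $d$. Multiplication by $\lambda$ is an operator $T$ on $V_\eta$ with characteristic polynomial $\chi=\Det P(\lambda,\eta)$. The same definitions apply over the algebraic closure $\bar K$.

A row vector $u$ of degree less than $d$ acts on $V_\eta$ by sending $v$ to the coefficient of $\lambda^{-1}$ in $uP^{-1}v$. This identifies such rows with the dual of $V_\eta$. Indeed the Gram matrix has blocks $E_{i+j+1-d}$ for $0\le i,j<d$, where $E_0=I$ and $E_l=0$ for $l<0$, so it is invertible.

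\begin{defn}
A \emph{pair of width $b$} consists of $U\in K[\lambda]^{b\times n}$ and $Y\in K[\lambda]^{n\times b}$, both of degree less than $d$. Its \emph{terms} are
\[ H_k(y)=[\lambda^{-k-1}]\;UP(\lambda,y)^{-1}Y,\qquad k\ge0. \]
The \emph{traces} $c_k(y)$ are given by $c_0=\nu$ and
\begin{equation}\label{eq:exp}
\sum_{k\ge1}c_kz^k=-z\,\frac{\partial_z\Det M}{\Det M}.
\end{equation}
\end{defn}

Thus $H_k(\eta)=UT^kY$ and $c_k(\eta)=\tr T^k$. Since $H_k$ is a combination of the $E_l$ with $l<k+d$, we have
\begin{equation}\label{eq:deg}
\deg H_k<k+d,\qquad \deg c_k\le k.
\end{equation}

For a finite dimensional $K[\lambda]$-module $W$, let $g_1(W),g_2(W),\dots$ be its invariant factors, ordered so that $g_{j+1}\mid g_j$ and continued by ones. Put
\[ \rho_s(W)=\sum_{j\le s}\deg g_j(W). \]
If $W'$ is a subquotient of $W$, then $g_j(W')\mid g_j(W)$ for all $j$ \cite[Chapter II]{Mac95}. Hence a submodule generated by $s$ elements has dimension at most $\rho_s(W)$. The dual of $W$ has the same invariant factors as $W$. We abbreviate
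\[ \rho_s(\eta)=\rho_s(V_\eta),\qquad \rho_s^*=\max_{\eta\in\bar K^{m-1}}\rho_s(\eta). \]
The algorithm never needs to know $\rho_s^*$.

Let $s_0$ be the least power of $4$ with $s_0\ge n$. The \emph{levels} are $s=s_0,s_0/4,\dots,1$. Define
\[ D_s=4\lceil\nu/s\rceil,\qquad L_{s_0}=\lceil\nu/\sqrt{s_0}\rceil,\qquad L_{s/4}=2L_s. \]
From $s_0<4n$ we get
\begin{equation}\label{eq:params}
\nu/\sqrt s\le L_s\le2\nu/\sqrt s,\qquad d\le D_s\le4L_s,\qquad \nu D_s\le16\nu^2/s\le16L_s^2.
\end{equation}
The \emph{grid} of level $s$ is $G_s=\Gamma_s^{m-1}$, where $\Gamma_s\subset K$ has $1024L_s$ elements.

\begin{defn}
A \emph{probe} of level $s$ is a pair $(U_s,Y_s)$ of width $s$. We write $\rk_s(\eta)$ for the rank of its block Hankel matrix $(H_{k+l}(\eta))_{0\le k,l<D_s}$. The probe is \emph{perfect at $\eta$} if $\rk_s(\eta)=\rho_s(\eta)$. It is \emph{accurate} if $\rk_s(\eta)\ge\rho_s^*-2L_s$ for at least one $\eta\in\bar K^{m-1}$.

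The \emph{retained} points are the half of $G_s$ on which $\rk_s$ is largest, ties being broken arbitrarily.
\end{defn}

The columns of $Y_s$ generate a submodule of dimension at most $\rho_s(\eta)$, so always $\rk_s(\eta)\le\rho_s(\eta)$. Finally, the \emph{relations} of a sequence $(H_k)$ of $b\times b$ matrices over $K$ are the vectors $v=\sum_jv_j\lambda^j\in K[\lambda]^b$ such that $\sum_jH_{k+j}v_j=0$ for all $k\ge0$. They form a $K[\lambda]$-module.

\subsection{The Algorithms}

Algorithm~\ref{alg:terms} uses the probes of the higher levels to compute the terms of any narrower pair. Algorithm~\ref{alg:det} uses it to search for a line on which to build the next probe. Pairs are \emph{stacked} by concatenating the rows of their matrices $U$ and the columns of their matrices $Y$.

\begin{algorithm}[H]
\caption{Terms of a pair. The matrix $A(0)$ is required to be $I$.}\label{alg:terms}
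\begin{algorithmic}
\STATE \textbf{Input:} a level $t$, a pair $(U,Y)$ of width at most $t$, and accurate probes of all levels $s>t$.
\STATE \textbf{Output:} the terms $H_k(y)$ of $(U,Y)$ and the traces $c_k(y)$, for $k<14L_t$.
\STATE For each level $s\ge t$, let $\Pi_s$ be $(U,Y)$ stacked with the probes of all levels in $(t,s]$
\STATE Compute the first $14L_{s_0}$ terms of $\Pi_{s_0}$, and as many traces, directly from $P$
\FOR{each level $s>t$, in decreasing order}
\STATE Evaluate the first $14L_s$ terms of $\Pi_s$, and as many traces, on $G_s$
\STATE Compute $\rk_s$ on $G_s$ and select the retained points
\STATE At each retained point, extend the terms and the traces to length $28L_s$ (Lemma~\ref{lem:extend})
\STATE Interpolate the first $28L_s=14L_{s/4}$ terms of $\Pi_{s/4}$, and as many traces (Lemma~\ref{lem:erasure})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
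\caption{Probes and determinant. The matrix $A(0)$ is required to be $I$.}\label{alg:det}
\begin{algorithmic}
\STATE \textbf{Input:} $A$.
\STATE \textbf{Output:} accurate probes of all levels, and $\Det(A)$.
\STATE Build a probe of level $s_0$ that is perfect at $\eta=0$ (Lemma~\ref{lem:design})
\FOR{each level $s>1$, in decreasing order}
\STATE Call Algorithm~\ref{alg:terms} with $t=s$ on $(U_s,Y_s)$, and evaluate the terms on $G_s$
\STATE Compute $\rk_s$ on $G_s$ and select the retained points
\STATE At each retained $\eta$, compute a basis $Q_\eta$ of the relations; let $W_\eta=K[\lambda]^s/Q_\eta K[\lambda]^s$
\STATE Choose a retained point $\eta^*$ that maximises $\rho_{s/4}(W_\eta)$ (Lemma~\ref{lem:score})
\STATE Build a probe of level $s/4$ that is perfect at $\eta^*$ (Lemma~\ref{lem:design})
\ENDFOR
\STATE Call Algorithm~\ref{alg:terms} with $t=1$ on the zero pair, and recover $\Det(A)$ from $c_1,\dots,c_\nu$
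\end{algorithmic}
\end{algorithm}

\section{Analysis of Algorithms \ref{alg:terms} and \ref{alg:det}}

\subsection{Perfect and Accurate Probes}

Generic projections are known to capture the largest invariant factors \cite[Section 2]{KV04}. We need an explicit choice on one line.

\begin{lem}\label{lem:design}
For every level $s$ and every $\eta\in\bar K^{m-1}$ there is a probe over $\bar K$ that is perfect at $\eta$. If $\eta\in K^{m-1}$, one over $K$ can be computed in $\sO(\mathcal C)$ operations.
\end{lem}

\begin{proof}
Decompose $V_\eta$ into cyclic modules $V_i$ with generators $b_i$, orders $g_i$ and dimensions $e_i$. Zero summands are allowed. Put $W=V_1\oplus\dots\oplus V_s$ and $e=D_s/2\ge2\nu/s$. Call an index $l\le s$ \emph{long} if $e_l>e$, and \emph{short} otherwise.

There are at most $\nu/e\le s/2$ couples $(l,c)$ with $c\ge1$ and $ce<e_l$, and every long index occurs in one. So at least $s/2$ indices are short, and we can assign a different short index $i$ to each couple. For such an $i$ let column $i$ of $Y_s$ be
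\[ v_i=b_i+T^{ce-e_i}b_l. \]
For every other $i\le s$ let it be $v_i=b_i$.

Let $Z\subseteq W$ be the span of the $T^kv_i$ with $k<2e$. If $i$ is assigned to $(l,c)$ and $k<e$, then $Z$ contains
\[ T^kg_i(T)v_i=T^{k+ce-e_i}g_i(T)b_l, \]
which is a monic polynomial of degree $ce+k$ applied to $b_l$. For long $l$ it also contains $T^kb_l$ for $k<e$. Every degree below $e_l$ occurs, so $V_l\subseteq Z$ for all long $l$. Modulo these summands, $v_i=b_i$ and $e_i\le e$ for short $i$. Hence $Z=W$.

Apply the same construction to the dual of $W$, and extend the resulting functionals by zero on the other $V_i$. They are the rows of $U_s$. The Hankel matrix is now the product of a surjection onto $W$ and an injection of $W$, so its rank is $\dim W=\rho_s(\eta)$. The computation takes two calls to (F5) and linear algebra in dimension $\nu$, and $\nu^3\le\mathcal C$.
\end{proof}

The grid is too small to be sure of containing a point where a Hankel matrix has its largest rank. However, a large loss of rank forces a zero of large multiplicity.

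\begin{lem}\label{lem:mult}
Let $C(y)$ be a polynomial matrix over any extension field of $K$, with a nonzero minor of order $r$ and total degree at most $\delta$. For finite $\Gamma\subset K$, the average of $\max(0,r-\rank C(\eta))$ over $\eta\in\Gamma^{m-1}$ is at most $\delta/|\Gamma|$.
\end{lem}

\begin{proof}
Suppose that the submatrix giving the minor has corank $\kappa$ at $\eta$. After constant row operations, $\kappa$ of its rows vanish at $\eta$, so the minor has multiplicity at least $\kappa$ there. By the multiplicity form of the Schwartz--Zippel lemma \cite{DKSS13}, the multiplicities of a nonzero polynomial of degree at most $\delta$ on $\Gamma^{m-1}$ sum to at most $\delta|\Gamma|^{m-2}$.
\end{proof}

\begin{lem}\label{lem:retained}
Let $s>1$ be a level whose probe is accurate.
\begin{enumerate}
\item[(a)] Every retained $\eta$ satisfies $\rk_s(\eta)\ge\rho_s^*-3L_s\ge\rho_s(\eta)-3L_s$.
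\item[(b)] Some retained $\eta$ satisfies $\rho_{s/4}(\eta)\ge\rho_{s/4}^*-L_s$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:deg} and \eqref{eq:params}, the Hankel matrix of a probe of level $s$ has entries of degree at most $3D_s$. Its rank is at most $\nu$, so its nonzero minors have degree at most $3\nu D_s\le48L_s^2$.

For (a), accuracy gives a nonzero minor of some order $r\ge\rho_s^*-2L_s$. By Lemma~\ref{lem:mult}, the fraction of $G_s$ on which $\rk_s<r-L_s$ is at most $48/1024$. None of these points can be retained.

For (b), choose a point over $\bar K$ at which $\rho_{s/4}^*$ is attained, and a probe of level $s/4$ that is perfect there. This probe is used only in the proof. Its Hankel matrix has a nonzero minor of order $\rho_{s/4}^*$ and degree at most $48L_{s/4}^2=192L_s^2$. By Lemma~\ref{lem:mult}, its rank is at least $\rho_{s/4}^*-L_s$ outside a fraction $192/1024<1/2$ of $G_s$. So this holds at some retained point $\eta$, and the rank there is at most $\rho_{s/4}(\eta)$.
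\end{proof}

\subsection{Extending the Sequences}

Let $\Kr_D(Y)$ be the span of the columns of $Y,TY,\dots,T^{D-1}Y$, and let $\langle Y\rangle$ be the submodule they generate. We say that $Y$ \emph{closes at depth $D$} if $\Kr_D(Y)=\langle Y\rangle$. The same words apply to $U$ in the dual. The next lemma is standard in block Wiedemann algorithms \cite{Cop94,KV04,GJV03}.

\begin{lem}\label{lem:generator}
Given $H_0,\dots,H_{2D-1}\in K^{b\times b}$, the following cost $\sO(b^\omega D)$ operations.
\begin{enumerate}
\item[(a)] Computing the rank of $(H_{k+l})_{0\le k,l<D}$.
\item[(b)] If $H_k=UT^kY$ and both $U$ and $Y$ close at depth $D$, computing $H_k$ for $k<4D$ and a basis $Q$ of the relations with $\deg Q\le D$.
\end{enumerate}
In case (b), $K[\lambda]^b/QK[\lambda]^b$ is a subquotient of the module on which $T$ acts. Its dimension is the rank of the infinite Hankel matrix.
\end{lem}

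\begin{proof}
(a) Put $F=\sum_{k\le2D-2}H_k\lambda^{2D-1-k}$. Kernel vectors correspond bijectively to the approximants $(v,w)$ of degree less than $D$ with $Fv\equiv w\bmod\lambda^{2D}$. If a reduced basis from (F3) has column degrees $\delta_i$, the nullity is $\sum_i\max(0,D-\delta_i)$.

(b) Since $Y$ closes, some monic $b\times b$ matrix of degree $D$ has relations as its columns. Dividing by it shows that the relations have rank $b$ and are generated in degree at most $D$. Since $U$ closes, the equations for $k<D$ imply all the others.

Now put $F=\sum_{k<2D}H_k\lambda^{2D-k}$. The relations of degree at most $D$ are then exactly the components $v$ of the approximants $(v,w)$ of degree at most $D$ with $Fv\equiv w\bmod\lambda^{2D+1}$. For these, $w=-\sum_{k\ge0}H_{2D+k}\lambda^{-k}v$. So $\deg w\le\deg v$, and the leading vector of $(v,w)$ is a fixed linear image of that of $v$.

Take the columns of degree at most $D$ in a reduced basis from (F3). Their components $v$ generate the relations and have independent leading vectors, so they form a column reduced basis $Q$. With $H=\sum_kH_k\lambda^{-k-1}$, the product $R=HQ$ is a polynomial matrix determined by the known terms. We expand $H=RQ^{-1}$ at infinity by reversing the columns of $Q$ and applying (F1).

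Finally, $v\mapsto\sum_jT^jYv_j$ identifies $K[\lambda]^b/QK[\lambda]^b$ with the quotient of $\langle Y\rangle$ by its vectors that are killed by every $UT^k$. This gives the last assertions.
\end{proof}

\begin{lem}\label{lem:extend}
Let the probe of level $s>1$ be accurate, and let $\eta$ be retained.
\begin{enumerate}
\item[(a)] In any pair obtained by stacking the probe with further rows and columns, both sides close at depth $7L_s$.
\item[(b)] The module $W_\eta$ defined by the relations of the probe satisfies $g_j(W_\eta)\mid g_j(V_\eta)$ for all $j$, and
\[ \sum_{j\le s}\bigl(\deg g_j(V_\eta)-\deg g_j(W_\eta)\bigr)\le3L_s. \]
\item[(c)] For a stacked pair of width at most $2s$, the first $28L_s$ terms and traces at $\eta$ can be computed from the first $14L_s$ in $\sO(s^\omega L_s)$ operations.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Lemma~\ref{lem:retained}(a), $\dim\Kr_{D_s}(Y_s)\ge\rho_s(\eta)-3L_s$, while $\dim\langle Y_s\rangle\le\rho_s(\eta)$. Krylov spaces grow strictly until they close. So $Y_s$ closes at depth $D_s+3L_s\le7L_s$.

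For any further column $v$,
\[ \dim\langle Y_s,v\rangle/\langle Y_s\rangle\le\rho_{s+1}(\eta)-\rho_s(\eta)+3L_s\le\frac{\nu}{s+1}+3L_s\le4L_s. \]
Hence $\langle v\rangle\subseteq\langle Y_s\rangle+\Kr_{4L_s}(v)$. Summing over the further columns proves the claim. The argument for the rows is dual.

(b) By Lemma~\ref{lem:generator}, $W_\eta$ is a subquotient of $V_\eta$. It is generated by $s$ elements, and its dimension is at least $\rk_s(\eta)\ge\rho_s(\eta)-3L_s$.

(c) The terms are extended by (a) and Lemma~\ref{lem:generator}(b). For the traces, apply that lemma to the probe alone to get $Q_\eta$. By (F2) compute the monic multiple $\varphi$ of $\Det Q_\eta$, which is the characteristic polynomial of $W_\eta$. Then
\[ \frac{\chi}{\varphi}=\prod_{j\le s}\frac{g_j(V_\eta)}{g_j(W_\eta)}\cdot\prod_{j>s}g_j(V_\eta). \]
The first product has degree at most $3L_s$ by (b). Every root of the second is a root of $g_{s+1}(V_\eta)$, which has degree at most $\nu/(s+1)\le L_s$. So $\chi/\varphi$ has at most $4L_s$ \emph{distinct} roots, however large its degree.

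Let $c_k'$ be the power sums of the roots of $\varphi$, obtained by expanding $\varphi'/\varphi$ at infinity. The differences $c_k(\eta)-c_k'$ are the power sums of the roots of $\chi/\varphi$. They therefore satisfy a linear recurrence of order at most $4L_s$. Extend them by Lemma~\ref{lem:generator}(b) with $b=1$, and add back the $c_k'$. As $\nu\le sL_s$, all of this costs $\sO(s^\omega L_s)$.
\end{proof}

We must interpolate without the points that were not retained.

\begin{lem}\label{lem:erasure}
Let $1\le k\le4$, and let $Z\subseteq\Gamma^k$ have density at least $\mu$. A polynomial with partial degrees less than $\mu|\Gamma|/2^{k-1}$ can be recovered from its values on $Z$ in $\sO(|\Gamma|^k)$ operations.
\end{lem}

\begin{proof}
For $k=1$ this is (F1). For $k>1$, at least $\mu|\Gamma|/2$ values of the first coordinate have a fibre of density at least $\mu/2$. Recover the polynomial on these fibres by induction, and interpolate each coefficient in the first coordinate.
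\end{proof}

\begin{thm}\label{thm:terms}
Under its stated input conditions, Algorithm~\ref{alg:terms} is correct and costs $\sO(\mathcal C)$.
\end{thm}

\begin{proof}
The pair $\Pi_s$ has width at most $2s$. For the direct computation at level $s_0$, evaluate $P$ on $G_{s_0}$. At each point, (F1) gives the terms and (F2) gives the determinant, hence the traces. This costs $\sO(n^\omega L_{s_0})$ per point, since $d\le4L_{s_0}$. We then interpolate, using \eqref{eq:deg}.

At level $s$ of the loop, we evaluate $\bigO(s^2L_s)$ polynomials of degree $\bigO(L_s)$ on $G_s$, one variable at a time. The terms of the probe are submatrices of those of $\Pi_s$, so Lemma~\ref{lem:generator}(a) gives $\rk_s$. By Lemma~\ref{lem:extend}(c), the extended values are correct at every retained point. The polynomials sought have degree less than $28L_s+d\le32L_s$. Lemma~\ref{lem:erasure} with $\mu=1/2$ recovers partial degrees below $|\Gamma_s|/16=64L_s$, which is enough.

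By \eqref{eq:params}, each level costs
\[ \sO\bigl(|G_s|\,s^\omega L_s\bigr)=\sO\bigl(s^\omega L_s^m\bigr)=\sO\bigl(s^{\omega-m/2}\nu^m\bigr), \]
which is $\sO(\mathcal C)$. There are $\bigO(\log n)$ levels.
\end{proof}

\subsection{Choosing the Next Probe}

We do not need the whole Smith form of $Q_\eta$. Its small invariant factors are enough, and they divide a polynomial of low degree that is easy to find.

\begin{lem}\label{lem:score}
At a retained point of an accurate probe of level $s>1$, the number $\rho_{s/4}(W_\eta)$ can be computed from $Q_\eta$ in $\sO(s^\omega L_s)$ operations.
\end{lem}

\begin{proof}
Write $g_j=g_j(W_\eta)$, and compute $\varphi=g_1\cdots g_s$ by (F2). A squarefree decomposition gives the monic polynomial $F$ of greatest degree with $F^{s/4}\mid\varphi$. Its degree is at most $4\nu/s\le4L_s$. Since $g_j^{\,j}\mid\varphi$, we have $g_j\mid F$ for every $j>s/4$.

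If $F=1$, all these $g_j$ equal $1$. Otherwise apply (F4) to $Q_\eta$ modulo $F$. This yields the chain of polynomials $\gcd(g_j,F)$, and so the $g_j$ with $j>s/4$. In either case $\rho_{s/4}(W_\eta)=\deg\varphi-\sum_{j>s/4}\deg g_j$.
\end{proof}

\begin{thm}\label{thm:det}
If $A(0)=I$, Algorithm~\ref{alg:det} returns accurate probes and $\Det(A)$ in $\sO(\mathcal C)$ operations.
\end{thm}

\begin{proof}
Every $V_\eta$ is generated by $n\le s_0$ elements. So $\rho_{s_0}(\eta)=\nu$ for all $\eta$, and the first probe is accurate.

Suppose that the probes down to level $s>1$ are accurate. Theorem~\ref{thm:terms} supplies the terms of $(U_s,Y_s)$, and Lemmas~\ref{lem:extend}(a) and \ref{lem:generator}(b) supply the $Q_\eta$. The summands in Lemma~\ref{lem:extend}(b) are nonnegative, so at every retained point
\[ \rho_{s/4}(\eta)-3L_s\le\rho_{s/4}(W_\eta)\le\rho_{s/4}(\eta). \]
Let $\eta'$ be the point given by Lemma~\ref{lem:retained}(b). By the choice of $\eta^*$,
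\[ \rho_{s/4}(\eta^*)\ge\rho_{s/4}(W_{\eta^*})\ge\rho_{s/4}(W_{\eta'})\ge\rho_{s/4}^*-4L_s=\rho_{s/4}^*-2L_{s/4}. \]
A probe that is perfect at $\eta^*$ is therefore accurate, which completes the induction. Each pass of the loop costs $\sO(\mathcal C)$ by Theorem~\ref{thm:terms} and Lemmas~\ref{lem:design}, \ref{lem:generator} and \ref{lem:score}.

Since $14L_1>\nu$, the last call returns $c_1,\dots,c_\nu$. By \eqref{eq:exp} and the assumption on the characteristic,
\[ \Det M\equiv\exp\Bigl(-\sum_{k=1}^{\nu}c_kz^k/k\Bigr)\pmod{z^{\nu+1}}, \]
and $\Det M$ has degree at most $\nu$ in $z$ and in $y$. Evaluate the traces on a grid of $(\nu+1)^{m-1}$ points, exponentiate at each, and interpolate. This costs $\sO(\nu^m)$. The coefficient of $z^ky^\alpha$ in the result is that of $x_1^{k-|\alpha|}x_2^{\alpha_2}\cdots x_m^{\alpha_m}$ in $\Det(A)$.
\end{proof}

\subsection{Singular Cases}\label{sect:singular}

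We now drop the assumption on $A(0)$. We need a point at which $A$ is invertible, and cannot afford to try all the candidates one by one.

\begin{lem}\label{lem:pivot}
Suppose that $A(a)$ has corank $\kappa\ge1$ at a given point $a\in K^m$. In $\sO(\mathcal C)$ operations we can either find a point at which $A$ has corank at most $\kappa/2$, or conclude correctly that $\Det(A)=0$.
\end{lem}

\begin{proof}
Translate $a$ to the origin, and multiply on both sides by constant invertible matrices so that $A(0)=\diag(0_\kappa,I_{n-\kappa})$. This costs $\sO(n^\omega d^m)$. Let $J$ consist of the first $\kappa$ columns of $I$, and put $A'=A+JJ^{\mathsf T}$, so that $A'(0)=I$. Write $M$ and $M'$ for the restrictions of $A$ and $A'$ to lines, as in Section~\ref{sect:lines}.

Let $t$ be the level with $t/4<\kappa\le t$, and put $\ell=14L_t$. By \eqref{eq:params}, $\ell\ge7\nu/\kappa$. Compute accurate probes for $A'$, and apply Algorithm~\ref{alg:terms} to the pair $(J^{\mathsf T},\lambda^{d-1}J)$. Its terms are the coefficients of $J^{\mathsf T}M'^{-1}J$, so we obtain
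\[ \Phi(z,y)=I_\kappa-J^{\mathsf T}M'(z,y)^{-1}J \pmod{z^\ell}. \]

Fix $\eta$. Eliminating with either diagonal block of
\[ \begin{pmatrix}M'&J\\J^{\mathsf T}&I_\kappa\end{pmatrix} \]
shows that $\Phi(z,\eta)$ and $M(z,\eta)$ have isomorphic cokernels over $K[[z]]$. Let $z^{e_1},\dots,z^{e_\kappa}$ be the Smith form of $\Phi(z,\eta)$ over this ring, with $e_i=\infty$ for a zero entry. The number of infinite $e_i$ is the corank of $M(z,\eta)$ over $K(z)$. The finite $e_i$ sum to at most the valuation of a nonzero minor of $M(z,\eta)$ of largest order, and so to at most $\nu$.

The number $\sigma(\eta)=\sum_i\min(e_i,\ell)$ is the nullity of multiplication by $\Phi(z,\eta)$ on $(K[z]/(z^\ell))^\kappa$. This map has a block Toeplitz matrix, which becomes block Hankel when its block columns are reversed. So Lemma~\ref{lem:generator}(a) computes $\sigma$ on all of $G_t$ in $\sO(t^\omega L_t^m)$ operations.

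Suppose that $\Det(A)\ne0$. Then $\Det M$ is nonzero and has degree at most $\nu$ in $y$. By Lemma~\ref{lem:mult} over $K(z)$, some $\eta\in G_t$ gives corank at most $\nu/|\Gamma_t|\le\kappa/256$. At this point
\[ \sigma(\eta)\le\kappa\ell/256+\nu\le\kappa\ell/2. \]
So if no point of $G_t$ has $\sigma(\eta)\le\kappa\ell/2$, we conclude that $\Det(A)=0$.

Otherwise take a point with $\sigma(\eta)\le\kappa\ell/2$. At most $\kappa/2$ of its $e_i$ are infinite, so $M(z,\eta)$ has corank at most $\kappa/2$ over $K(z)$. Among any $\nu+1$ values of $z$ there is one that attains this corank. We find it by elimination in $\sO(\nu n^\omega)$ operations, which is $\sO(\mathcal C)$.
\end{proof}

\begin{thm}\label{thm:core}
Let $m\in\{3,4,5\}$, and let $K$ have characteristic zero or greater than $\nu$. The determinant of any $A$ can be computed deterministically in $\sO(\mathcal C)$ operations.
\end{thm}

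\begin{proof}
Start at $a=0$ and apply Lemma~\ref{lem:pivot} $\bigO(\log n)$ times. We either learn that $\Det(A)=0$, or reach a point $a$ with $A(a)$ invertible. Apply Theorem~\ref{thm:det} to $A(a)^{-1}A(x+a)$, multiply by $\Det A(a)$, and translate back.
\end{proof}

\subsection{More Variables and Integer Coefficients}\label{sect:many}

As $\omega\le5/2$, five variables cost $\sO(\nu^5)$. Any further variables are removed by evaluation. We use the method of van der Hoeven and Schost \cite{HS13}, and recall it in order to check the dependence on the number of variables.

\begin{lem}\label{lem:simplex}
Let $K$ have characteristic zero or greater than $\nu$, and let $\Sigma=\{\alpha\in\mathbb N^k:|\alpha|\le\nu\}$ with $k\ge1$. A polynomial of total degree at most $\nu$ in $k$ variables can be evaluated on $\Sigma$, or interpolated from $\Sigma$, in $\sO(|\Sigma|)$ operations.
\end{lem}

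\begin{proof}
Convert from monomials to products of falling factorials, and then from these to values. Both maps are tensor products of triangular univariate maps. Since $\Sigma$ is closed under decreasing coordinates, each factors into $k$ passes that act separately on the axis parallel lines of $\Sigma$. On each line the map and its inverse have softly linear cost \cite{BS05}. On a line with one point the map is the identity.

On any longer line in direction $i$, at least half of the points have $\alpha_i>0$. So the longer lines have total length at most $2\min(k,\nu)|\Sigma|$. Finally $\min(k,\nu)\le\log_2|\Sigma|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $r=n$. The cases $m\le5$ are Theorem~\ref{thm:core}, since there $N_n=\Theta(\nu^m)$. For $m>5$, take $\Sigma$ as above with $k=m-5$.

Viewed in $x_1,\dots,x_5$, the matrix $A$ has $\bigO(n^2d^5)$ coefficients, each a polynomial in the other variables. Evaluate them on $\Sigma$, apply Theorem~\ref{thm:core} at every point, and interpolate the $\bigO(\nu^5)$ coefficients of the determinant. The cost is $\sO(\nu^5|\Sigma|)$, and
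\[ \frac{\nu^5|\Sigma|}{N_n}=\prod_{i=0}^{4}\frac{\nu(m-i)}{\nu+m-i}\le\min(\nu,m)^5\le(\log_2N_n)^5. \]
This proves the bound for minors. Each $p_r$ is a minor, and up to sign so is each entry of $S_{r,t}$ and $B_{r,t}$. We compute the entries separately.
\end{proof}

\begin{thm}\label{thm:integer}
Fix $m\ge5$. Let $A$ have integer coefficients, whose absolute values sum to at most $2^b$ in each entry, with $b\ge1$. Any minor of order $r$ can be computed deterministically in $\sO(rbN_r)$ bit operations.
\end{thm}

\begin{proof}
Again take $r=n$. The coefficients of $\Det(A)$ are bounded by $n!\,2^{nb}$, so they have $\beta=\bigO(n(b+\log n))$ bits. Sieve for the first $\beta+1$ primes above $2048\nu$. Each has $\bigO(\log(\nu b))$ bits. Reduce the input modulo these primes, apply Theorem~\ref{thm:main} over each prime field, and recombine. Fast reduction and Chinese remaindering cost $\sO(\beta)$ per coefficient \cite{GG13}, and there are $\bigO(N_n)$ coefficients in the input and the output.
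\end{proof}

\subsection{Limitations of the Method}

The bounds are optimal up to logarithms only with respect to dense size, and take no advantage of sparsity. The constants were chosen to keep the proofs short, and we make no claim about practical speed.

The threshold of five variables comes from one balance. A grid of side $L$ bounds the loss of rank at level $s$ by $\bigO(\nu^2/(sL))$, and the loss determines how many terms are needed. The two agree at $L\approx\nu/\sqrt s$.

The assumption on the characteristic is needed for the traces. In characteristic $p$ they do not detect factors of the determinant that are $p$th powers.

\section{Other methods}\label{sect:other}

The recursive algorithms of Malaschonok \cite{Mal00,AM06} compute the adjugate over a domain with $\bigO(n^\omega)$ ring operations, including exact divisions, when suitable minors are nonzero. Villard \cite{Vil26} attains $\bigO(n^\omega)$ over every commutative ring without divisions, improving on Kaltofen and Villard \cite{KV04}. For fixed $m$, using such algorithms with fast polynomial arithmetic gives $\sO(n^\omega N_n)$ operations in $K$.

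For one variable, the determinant costs $\sO(n^\omega d)$, by Storjohann \cite{Sto03} with randomisation and by Labahn, Neiger and Zhou \cite{LNZ17} without. Kronecker substitution turns this into $\sO(n^{\omega-1}N_n)$ for fixed $m$. This is the best published bound we know for general $A$. In zero or large characteristic, Theorem~\ref{thm:main} lowers the factor $n^{\omega-1}$ to $n^{\omega-3/2}$ for $m=3$, to $n^{\omega-2}$ for $m=4$, and to logarithms for $m\ge5$.

The same substitution, applied to the inversion of Zhou, Labahn and Storjohann \cite{ZLS15}, already gives the \emph{whole} inverse of a nonsingular matrix in $\sO(n^2N_n)$ operations for fixed $m$. We do not improve that total. What Theorem~\ref{thm:main} adds for $m\ge5$ is that any part of the adjugate, down to one entry, costs no more than its own dense size up to logarithms. The same holds for each pivot and each cancelled Schur complement.

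The closest earlier method is that of \cite{Vil26}. Algorithm~\ref{alg:terms} takes from it the descent through the levels, and the observation that early terms have low degree in the parameters. Villard reports there that a similar construction was obtained independently by Giesbrecht with an AI system. The link between block projections and invariant factors is developed in \cite{KV04}, and recovering a characteristic polynomial from traces goes back to Le Verrier. Orders of vanishing have been used to approximate symbolic rank deterministically in \cite{BJP18,BBJP19}, and Lemma~\ref{lem:mult} is in that spirit. Our contribution is to show that approximate ranks suffice for an exact determinant, and that the probes achieving them can be found by the algorithm that uses them.

\section{Conclusions and Further Questions}

The cancellations of \cite{Ton19} keep the matrices of fraction free inversion small. With five or more variables, in characteristic zero or greater than $nd$, each of these matrices is also as cheap to compute as to write down densely, up to logarithms. This needs neither randomisation nor any assumption on the pivots.

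We leave the following open.
\begin{itemize}
\item Whether a deterministic softly linear determinant exists for three or four variables. Our bounds fall short by $n^{\omega-3/2}$ and $n^{\omega-2}$. A family of lines that limits the loss of rank better than a grid would help.
\item Whether the deterministic bound extends to small characteristic. This calls for a substitute for the traces that records multiplicities exactly and still has low degree in $y$.
\item Whether a softly linear bound is possible over an arbitrary commutative ring, where ranks cannot be compared.
\item Whether a similar bound holds in terms of the number of nonzero terms, when both the input and the output are sparse.
\end{itemize}

\end{document}
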